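# Query Learning from an Error-Prone Expert: Tight Worst-Case Bounds for Expected Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study membership queries addressed to an expert whose answers are fixed in advance but otherwise arbitrary. Consider a concept class on $n$ objects with Vapnik-Chervonenkis dimension $d$ and star number $s$, whose best concept contradicts the expert on $\mathrm{opt}$ objects. We give a randomized learner which does not know $\mathrm{opt}$, asks

$$O\Big(s\log\frac1\varepsilon\,\log\frac{2n}{s}+\frac d{\varepsilon^2}\Big)$$

queries, and has expected excess error at most $\varepsilon\cdot\mathrm{opt}$. For suitable classes with $n\ge \text{const}\cdot s/\varepsilon^3$ we prove a matching lower bound. In general the hypothesis may lie outside the class, and we do not bound the running time. For monotone rules on an ordered set, the hypothesis is monotone and the time is polynomial. This determines, up to a constant factor, the worst-case query complexity of monotone classification with expected relative error, for every size, every width and every $\varepsilon\le1/2$.

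## 1 Introduction

Questioning an expert takes time, and some of the answers will be wrong. Hoffmann and Thakar [10] name both difficulties and treat the first. They run binary searches along $d$ chains of a dominance relation, at a cost of about $d(1+\log_2(n/d))$ membership queries [1]. One wrong answer can send such a search into the wrong half of a chain. If the expert's errors persist [2], asking again does not help.

We determine what the second difficulty costs. We make no assumption on the number or position of the errors. The learner must agree with the expert almost as well as the best concept does, within a factor $1+\varepsilon$. For a faultless expert this is exact learning.

Tao [17] studied this problem for monotone rules on an ordered set of width $w$. He obtains the factor 2 in expectation with $O(w\log(2n/w))$ queries, and the factor $1+\varepsilon$ with high probability with $O(w\varepsilon^{-2}\log(2n/w)\log n)$ queries. His worst-case lower bounds are $\Omega(w\log(2n/w))$ and $\Omega(w/\varepsilon^2)$.

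General classes have mostly been studied with a known bound $\nu$ on the best error rate and an additive tolerance $\xi$. Hanneke and Yang [8] introduced the star number $s$. They obtained $\tilde O(d\nu^2/\xi^2+s)$ queries under the assumption that the Bayes classifier belongs to the class. Without that assumption, Hanneke [7] proved the bound $O((d+\log\frac1\delta)\nu^2/\xi^2)+\tilde O(d\min\{s,1/\xi\})$ for failure probability $\delta$. A relative guarantee appears in [16], with $d$ multiplied by a power of the disagreement coefficient.

We show that $s$ and $d$ enter additively under arbitrary errors, even if the best error is unknown. For monotone rules with expected relative error, the worst-case cost is

$$\Theta\Big(\min\Big\{n,\ w\log\frac1\varepsilon\,\log\frac{2n}w+\frac w{\varepsilon^2}\Big\}\Big).$$

Thus both the upper and the lower bounds of [17] are improved. In the setting of [7], the product $ds$ is replaced by $s$.

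Several ingredients come from earlier work. Setting aside a noisy region and sampling it separately is the idea of [7]. Refining a constant-factor solution is common in active regression [13]. The link between stars and closures of set families is used in [4, 6]. Our Lemma 2 is a one-sided relative of the sparsifiers of [4]. The main new steps are that lemma and the rule of Lemma 3 for locating the mistakes of a hypothesis.

Section 2 contains the bounds for general classes. Section 3 gives the polynomial-time system and two applications. Section 4 concludes.

## 2 Theoretical Foundations

Let $X$ be a set of $n$ objects and $C\subseteq2^X$ a nonempty concept class, both known to the learner. The expert is an arbitrary set $Y\subseteq X$, fixed before the learner tosses its coins. A **membership query** for $x$ reveals whether $x\in Y$. For $h\subseteq X$ put $\mathrm{err}(h)=|h\triangle Y|$, and let $\mathrm{opt}=\min_{c\in C}\mathrm{err}(c)$.

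A learner with output $h$ is **$\varepsilon$-accurate** if, for every $Y$,

$$\mathbb E\max\{\mathrm{err}(h)-\mathrm{opt},\,0\}\le\varepsilon\cdot\mathrm{opt}.$$

It is **proper** if always $h\in C$. For proper learners, the condition is equivalent to $\mathbb E\,\mathrm{err}(h)\le(1+\varepsilon)\mathrm{opt}$. For other learners it implies this inequality.

Throughout, $\varepsilon,\delta\in(0,1/2]$, $\log$ has base 2, and all hidden constants are absolute. In this section only queries are counted. Section 2.1 fixes notation, and section 2.2 reaches a constant factor. Section 2.3 improves the factor to $1+\varepsilon$, and section 2.4 gives the lower bound.

### 2.1 Preliminaries

A set is **shattered** by a family if each of its subsets is the trace of a member of the family. The **VC dimension** is the largest size of a shattered set.

**Definition 1** ([8]) *Distinct objects $x_1,\dots,x_t$ form a **star** if there are $c_0,\dots,c_t\in C$ with $(c_i\triangle c_0)\cap\{x_1,\dots,x_t\}=\{x_i\}$ for $1\le i\le t$. The **star number** of $C$ is the largest size of a star.*

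Every shattered set is a star. From now on, $1\le d\le s\le n$ are upper bounds on the VC dimension and the star number of $C$, and $J=\lceil\log(2n/s)\rceil$. For the analysis we fix a best concept $c^*$ and put $N^*=c^*\triangle Y$, so that $|N^*|=\mathrm{opt}$.

**Example:** As in [10], say that $x$ *dominates* $x'$ if every concept containing $x$ contains $x'$. Two objects of a star that have the same label under $c_0$ cannot be comparable. Hence the star number is at most $2w$ whenever $X$ is covered by $w$ chains of the dominance relation.

The basic case is the class of all *ideals* (downward closed sets) of a preorder of width $w$. Its VC dimension is $w$. It is *closed under majority*: the objects lying in at least two of three concepts again form a concept. So is every class defined by a 2-CNF condition on the labels.

**Definition 2** *For $g\in C$ let $\mathcal F_g=\{c\triangle g: c\in C\}$, and let $\mathcal U_g$ be the family of all unions of members of $\mathcal F_g$.*

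**Note:** Both families contain $\emptyset$, and $\mathcal F_g$ has VC dimension at most $d$. The family $\mathcal U_g$ has VC dimension at most $s$. Indeed, in a set shattered by $\mathcal U_g$ each singleton is the trace of a union, and hence of one member of $\mathcal F_g$. So the set is a star.

A **weighting on** $U\subseteq X$ is a function $\omega:X\to[0,\infty)$ which vanishes outside $U$. We write $\omega(A)=\sum_{x\in A}\omega(x)$. Its **size** is the number of objects of positive weight, and *querying* $\omega$ means querying these objects.

An **$m$-sample on $U$** is the weighting obtained from $m$ independent uniform draws from $U$, each of which adds weight $|U|/m$. Every object of $U$ then has expected weight 1. On $U=\emptyset$ we use the zero weighting.

We use two published results. By Sauer's lemma [15], a family of VC dimension at most $v$ has at most $(et/v)^v$ traces on $t\ge v$ objects. The second is due to Li, Long and Srinivasan [12]; see [9] for this form.

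**Sampling Theorem** *There is a constant $\kappa_0$ with the following property. Let $\mathcal G$ have VC dimension at most $v$, where $v\ge1$. Let $\lambda,\eta\in(0,1)$ and $p\in(0,1/2]$. If $m\ge\kappa_0(v\ln\frac1p+\ln\frac1\eta)/(\lambda^2p)$, then with probability at least $1-\eta$ an $m$-sample $\mu$ on $U$ satisfies*

$$\big|\mu(A)-|A\cap U|\big|\le\lambda\max\{|A\cap U|,\,p|U|\}\quad\text{for all }A\in\mathcal G.$$

**Lemma 1** *Let $U\subseteq X$.*

*(a) For $0<\alpha\le1$ there is a random weighting $\omega$ on $U$ of size $O(s/\alpha^2)$ such that $\mathbb E\,\omega(x)\le2$ for all $x$, and always $\omega(A)\ge|A\cap U|-\alpha|U|/5$ for all $g\in C$ and $A\in\mathcal U_g$.*

*(b) Let $\mathcal G,v,\lambda,p$ be as in the Sampling Theorem, with $\emptyset\in\mathcal G$. Let $\mu$ be an $m$-sample on $U$ with $m\ge4\kappa_0(v\ln\frac1p+1)/(\lambda^2p)$. Then*

$$\psi=\max_{A\in\mathcal G}\Big(\big|\mu(A)-|A\cap U|\big|-\lambda|A\cap U|\Big)$$

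*is nonnegative, and $\mathbb E\,\psi\le2\lambda p|U|$.*

**Proof:** (a) The traces of $\mathcal U_g$ on a set depend only on the trace of $g$. So on $10s$ objects the family $\bigcup_g\mathcal U_g$ has at most $(10e)^{2s}<2^{10s}$ traces, and its VC dimension is below $10s$. By the Sampling Theorem with $p=\eta=1/2$, a sample of size $O(s/\alpha^2)$ satisfies the inequalities with probability at least $1/2$. Condition on this event.

(b) We claim that $\Pr[\psi>u\lambda p|U|]\le e^{-u}$ for $u\ge1$. If $up\le1/2$, apply the Sampling Theorem with parameters $(\lambda,up,e^{-u})$. If $up>1/2$ and $u\lambda p<1$, apply it with $(u\lambda p,1/2,e^{-u})$. In both cases $m$ is large enough. If $u\lambda p\ge1$, use $\psi\le|U|$. Integrating over $u$ gives the result. $\square$

### 2.2 Locating the mistakes

The weighting of Lemma 1(a) can overlook small sets. The next one overlooks none, yet it overweights no object by much on average.

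**Lemma 2** *For $g\in C$ and $U\subseteq X$ there is a random weighting $\omega$ on $U$ of size $O(sJ)$ such that $\mathbb E\,\omega(x)\le6/5$ for all $x$, and always*

$$\omega(A)\ge|A\cap U|\quad\text{for all }A\in\mathcal U_g.\tag{1}$$

**Proof:** Fix prices $\pi(x)\ge0$, and write $\pi\cdot\omega=\sum_x\pi(x)\omega(x)$. We construct a weighting of size $O(sJ)$ which satisfies (1) and $\pi\cdot\omega\le\frac65\pi(U)$. As $\pi$ varies, the construction produces only finitely many weightings. The minimax theorem then gives the required distribution on them.

*One step.* Let $B\subseteq U$ be nonempty, and let $\mu$ be an $m$-sample on $B$. For a suitable $m=O(s)$, with probability at least $0.999$,

$$\mu(A)\ge|A\cap B|-|B|/20000\quad\text{for all }A\in\mathcal U_g.$$

By Markov's inequality, $\pi\cdot\mu>1.01\,\pi(B)$ has probability below $0.991$. So we can fix a sample which satisfies the displayed inequalities and $\pi\cdot\mu\le1.01\,\pi(B)$. Put $\omega_B=1.01\mu$.

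Among the traces of $\mathcal U_g$ on $B$, let $Z$ maximize $|Z|-\omega_B(Z)$. Comparison with $\emptyset$ gives $|Z|\ge1.01(|Z|-|B|/20000)$. Comparison with $Z\cup(A\cap B)$ gives $|(A\cap B)\setminus Z|\le\omega_B(A\setminus Z)$. Therefore

$$|Z|\le\frac{|B|}{100},\qquad\pi\cdot\omega_B\le1.03\,\pi(B),\qquad\omega_B(A)\ge|(A\cap B)\setminus Z|\quad(A\in\mathcal U_g).\tag{2}$$

*Iteration.* Start with $U_1=U$, and write $k_j=\lfloor|U_j|/2\rfloor$. While $|U_j|>s$, do the following. Let $H_j$ consist of the $k_j$ most expensive objects of $U_j$. Apply the step to $B_j=U_j\setminus H_j$, obtaining $Z_j$. Put $U_{j+1}=H_j\cup Z_j$.

Since $|B_j|\le2k_j$, we have $|Z_j|\le k_j/50$. Hence $|U_{j+1}|\le0.6|U_j|$ and $k_{j+1}\le0.6k_j$. The process therefore ends after $O(J)$ steps, with a set $U'$ of at most $s$ objects. Let

$$\omega=\mathbf 1_{U'}+\sum_j\omega_{B_j}.$$

This weighting has size $O(sJ)$. The sets $B_j\setminus Z_j$ and $U'$ partition $U$, so (1) follows from (2).

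*The price.* Let $\pi_1\ge\pi_2\ge\cdots$ be the prices on $U$ in sorted order. Every object of $B_j$ has price at most $\pi_{k_j}$. Thus

$$\pi(Z_j)\le\frac{k_j}{50}\pi_{k_j}\le\frac{k_j-k_{j+1}}{20}\pi_{k_j}\le\frac1{20}\sum_{k_{j+1}<i\le k_j}\pi_i.$$

These ranges of $i$ are disjoint. Hence

$$\pi\cdot\omega\le1.03\Big(\pi(U)+\sum_j\pi(Z_j)\Big)\le1.03\cdot1.05\,\pi(U)\le\tfrac65\pi(U).\qquad\square$$

The following rule looks for a large region in which the expert has seldom confirmed the current hypothesis.

**Definition 3** *Let $g\in C$ and $N=g\triangle Y$, and let $\omega$ be a weighting on $U$. The procedure $\mathrm{Cover}(g,U,\omega)$ queries $\omega$ and returns a trace $D$ of $\mathcal U_g$ on $U$ which maximizes*

$$|D|-\tfrac54\,\omega(D\setminus N).$$

The first term is known exactly, and the second depends only on the queried objects.

**Lemma 3** *Let $D=\mathrm{Cover}(g,U,\omega)$ and $T=c^*\triangle g$.*

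*(a) $|(T\cap U)\setminus D|\le\frac54\,\omega(T\setminus N)\le\frac54\,\omega(N^*)$.*

*(b) If $\omega(A)\ge|A\cap U|-\Delta$ for all $A\in\mathcal U_g$, then $|D|\le5\,\omega(N)+5\Delta$.*

**Proof:** (a) The objective is additive, and $D\cup(T\cap U)$ is also a candidate. So the objective is at most 0 on $(T\cap U)\setminus D$, which gives the first inequality. The second holds because $T=N\triangle N^*$.

(b) Comparison with $\emptyset$ gives $|D|\ge\frac54\,\omega(D\setminus N)\ge\frac54(|D|-\Delta-\omega(N))$. $\square$

**Lemma 4** *With $O(sJ)$ queries one can find $g\in C$ such that $\mathbb E\,|g\triangle c^*|\le401\cdot\mathrm{opt}$.*

**Proof:** We use the following procedure.

```
Shrink(U, α):
   draw ω on U by Lemma 1(a) and query it;
   choose c ∈ C minimizing ω(c △ Y);
   D ← Cover(c, U, ω);
   label U \ D according to c;
   return D.
```

It asks $O(s/\alpha^2)$ queries. Put $z=\omega(N^*)$. Then $\mathbb E z\le2\,\mathrm{opt}$, also conditionally on all earlier steps. The choice of $c$ gives $\omega(c\triangle Y)\le z$. By Lemma 3, at most $\frac54z$ of the assigned labels differ from $c^*$, and

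$$|D|\le\alpha|U|+5z.\tag{3}$$

*First pass.* Start from $X$ and apply Shrink $J$ times with $\alpha=1/2$, each time to the set last returned. Let $z_1,\dots,z_J$ be the values of $z$. By (3), at most $s+5\sum_jz_j$ objects remain. Query $s$ of them, or all if there are fewer, and copy the answers. Label the others arbitrarily. The resulting set $f$ satisfies

$$\mathbb E|f\triangle c^*|\le\big(\tfrac54+5\big)\,2J\,\mathrm{opt}+\mathrm{opt}\le14J\,\mathrm{opt}.$$

Let $g_1$ be a concept nearest to $f$. Then $|g_1\triangle c^*|\le2|f\triangle c^*|$, so $\mathbb E\,\mathrm{err}(g_1)\le29J\,\mathrm{opt}$.

*Second pass.* Discard the labels. Draw $\omega$ by Lemma 2 for $g_1$ and $X$, and put $V=\mathrm{Cover}(g_1,X,\omega)$. Label $X\setminus V$ according to $g_1$. By Lemma 3(a), at most $\frac32\mathrm{opt}$ of these labels differ from $c^*$ in expectation. By Lemma 3(b),

$$\mathbb E|V|\le6\,\mathbb E\,\mathrm{err}(g_1)\le174J\,\mathrm{opt}.$$

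*Third pass.* Starting from $V$, apply Shrink twice with $\alpha=1/\lceil\sqrt J\rceil$. In expectation, at most $5\,\mathrm{opt}$ of the new labels differ from $c^*$. By (3), the remaining set has expected size at most $(174+20)\,\mathrm{opt}$. Label it arbitrarily.

The last two passes give a set $f'$ with $\mathbb E|f'\triangle c^*|\le200.5\,\mathrm{opt}$. Return a concept nearest to $f'$. Each pass asks $O(sJ)$ queries. $\square$

### 2.3 The upper bound

**Theorem 1** *There is an $\varepsilon$-accurate learner for $C$ which never asks more than*

$$O\Big(s\log\frac1\varepsilon\,\log\frac{2n}s+\frac d{\varepsilon^2}\Big)$$

*queries. If $C$ is closed under majority, the learner is proper.*

**Proof:** It suffices to reach accuracy $O(\varepsilon)$ and then rescale $\varepsilon$. Let $\rho=15/16$, and let $K$ be the least integer with $\rho^K\le\varepsilon$. For $1\le t\le K$ put

$$\lambda_t=\tfrac\varepsilon2\,(1.05)^t,\qquad p_t=\tfrac12\,(1.08)^{-t},\qquad m_t=\Big\lceil\frac{4\kappa_0(d\ln(1/p_t)+1)}{\lambda_t^2p_t}\Big\rceil.$$

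Since $1.05\rho<1$, we have $\lambda_t\le\frac\varepsilon2\rho^{-K}<1$. The learner works as follows.

1. Find $g$ by Lemma 4. Write $N=g\triangle Y$ and $R_0=\emptyset$.
2. For $t=1,\dots,K$, draw $\omega_t$ by Lemma 2 for $g$ and $X\setminus R_{t-1}$. Put $D_t=\mathrm{Cover}(g,X\setminus R_{t-1},\omega_t)$ and $R_t=R_{t-1}\cup D_t$.
3. For each $t$, query a fresh $m_t$-sample $\mu_t$ on $D_t$.
4. In the family $\mathcal A=\{B\cap R_t:B\in\mathcal F_g,\ 0\le t\le K\}$ choose $\hat A$ maximizing
$$\mathrm{score}(A)=\sum_{t=1}^K\Big(2\mu_t(A\cap N)-(1+2\lambda_t)|A\cap D_t|\Big).$$
Output $h=g\triangle\hat A$.

*Number of queries.* Steps 1 and 2 ask $O(sJK)$ queries. Since $1.08<1.05^2$, step 3 asks $\sum_tm_t=O(d/\varepsilon^2)$.

*A good member of $\mathcal A$.* Condition on $g$. Define the additive function

$$\mathrm{gain}(A)=|A\cap N|-|A\setminus N|,$$

so that $\mathrm{err}(g\triangle A)=|N|-\mathrm{gain}(A)$. Let $T=c^*\triangle g$ and $T_t=T\setminus R_t$. Let $\tau$ be the first $t\in\{0,\dots,K\}$ with $\mathrm{gain}(T_t)\le0$, or $K$ if there is none. Put $u_t=|T_t|$ if $\tau\ge t$, and $u_t=0$ otherwise.

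For $t\ge1$, the event $\tau\ge t$ is determined before round $t$. On this event $|T_{t-1}\setminus N|<|T_{t-1}|/2$. Lemma 3(a) then bounds the conditional expectation of $|T_t|$ by

$$\tfrac54\cdot\tfrac65\cdot|T_{t-1}\setminus N|\le\tfrac34|T_{t-1}|.\tag{4}$$

Consequently $\mathbb E u_t\le\rho^t|T|$.

The set $A^*=T\cap R_\tau$ belongs to $\mathcal A$. It satisfies

$$\mathrm{gain}(T)-\mathrm{gain}(A^*)=\mathrm{gain}(T_\tau)\le u_K,\qquad|A^*\cap D_t|\le u_{t-1}.\tag{5}$$

*The choice in step 4.* Let $\psi_t$ be the quantity of Lemma 1(b) for $\mu_t$, $\lambda_t$ and the family $\{B\cap N:B\in\mathcal F_g\}$. This family has VC dimension at most $d$. On each $D_t$, a member $A$ of $\mathcal A$ agrees with a member of $\mathcal F_g$, possibly $\emptyset$. Hence

$$\big|\mu_t(A\cap N)-|A\cap N\cap D_t|\big|\le\lambda_t|A\cap D_t|+\psi_t.$$

The sets $D_t$ are disjoint and cover $A$. Summing over $t$ gives

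$$\mathrm{gain}(A)-4\sum_t\lambda_t|A\cap D_t|-2\sum_t\psi_t\ \le\ \mathrm{score}(A)\ \le\ \mathrm{gain}(A)+2\sum_t\psi_t.$$

Together with $\mathrm{score}(\hat A)\ge\mathrm{score}(A^*)$ and (5), this yields

$$\mathrm{err}(h)-\mathrm{opt}=\mathrm{gain}(T)-\mathrm{gain}(\hat A)\le u_K+4\sum_t\lambda_tu_{t-1}+4\sum_t\psi_t.\tag{6}$$

The right side is nonnegative. Its first two terms have expectation $O(\varepsilon|T|)$, because $\rho^K\le\varepsilon$ and $1.05\rho<1$. For the third, Lemma 3(b) gives $\mathbb E|D_t|\le6|N|$. So by Lemma 1(b),

$$\mathbb E\sum_t\psi_t\le12|N|\sum_t\lambda_tp_t=O(\varepsilon|N|).$$

Finally $|N|\le|T|+\mathrm{opt}$, and averaging over $g$ gives $\mathbb E|T|\le401\,\mathrm{opt}$. Thus the right side of (6) has expectation $O(\varepsilon\cdot\mathrm{opt})$.

*Properness.* If $C$ is closed under majority, so is $\mathcal F_g$. For $A,B\in\mathcal F_g$, the majority of $A,B,\emptyset$ is $A\cap B$. If $A,A'\subseteq B$, the majority of $A,A',B$ is $A\cup A'$. Each $R_t$ is a union of members $A_i$ of $\mathcal F_g$. Therefore $B\cap R_t=\bigcup_i(B\cap A_i)$ lies in $\mathcal F_g$, and $h\in C$. $\square$

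The same learner can be made reliable without multiplying the second term by $\log(1/\delta)$.

**Theorem 2** *There is a learner which, for every $Y$, achieves $\mathrm{err}(h)\le(1+\varepsilon)\mathrm{opt}$ with probability at least $1-\delta$, and asks*

$$O\Big(s\log\frac1\varepsilon\,\log\frac1{\varepsilon\delta}\,\log\frac{2n}s+\frac{d+\log(1/\delta)}{\varepsilon^2}\Big)$$

*queries. If $C$ is closed under majority, the learner is proper.*

**Proof:** Let $q=O(\log(K/\delta))$ be a sufficiently large multiple of 16. We change the first three steps.

In step 1, run Lemma 4 independently $q$ times. Put $r=4\cdot401\cdot\mathrm{opt}$. By the inequalities of Markov and Hoeffding, with probability at least $1-\delta/4$ more than half of the results lie within distance $r$ of $c^*$. Choose the result $g$ around which the smallest ball contains more than half of the results. This ball has radius at most $2r$ and contains a result within $r$ of $c^*$. So $|T|\le3r$ and $|N|=O(\mathrm{opt})$.

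In round $t$ of step 2, compute $q$ independent covers and discard the $q/16$ largest. Let $D_t$ consist of the objects lying in at least $q/16$ of the others. Given the past, each of the following two statements fails with probability at most $\delta/(8K)$, by Hoeffding's inequality.

- At most $q/16$ covers have more than $192|N|$ objects. Indeed, each cover does so with probability at most $1/32$.
- If $\tau\ge t$, the fractions of $T_{t-1}$ contained in the $q$ covers sum to at least $3q/16$. Indeed, each has expectation at least $1/4$ by (4).

The first statement gives $|D_t|\le16\cdot192|N|$. By the second, if $\tau\ge t$, the fractions for the retained covers sum to at least $q/8$. Objects outside $D_t$ contribute at most $q/16$ to this sum. Hence $D_t$ contains at least $1/16$ of $T_{t-1}$. If both statements hold in every round, then $u_t\le\rho^t|T|$ for all $t$.

In step 3, take $m_t$ from the Sampling Theorem with parameters $(\lambda_t,p_t,\delta2^{-t-1})$. These sizes sum to $O((d+\log\frac1\delta)/\varepsilon^2)$. With probability at least $1-\delta/2$, we have $\psi_t\le\lambda_tp_t|D_t|$ for all $t$.

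Inequality (6) holds as before, and now its right side is $O(\varepsilon\cdot\mathrm{opt})$ with probability at least $1-\delta$. If $C$ is closed under majority, then $\mathcal F_g$ and hence $\mathcal U_g$ are closed under intersection. So again $R_t\in\mathcal U_g$ and $h\in C$. $\square$

### 2.4 The lower bound

Let $1\le d\le w\le n$ and $\ell=\lfloor n/w\rfloor$. Arrange $X$ in $w$ disjoint chains of length $\ell$, and append any leftover objects to the top of one chain. Let $C_{d,w}$ consist of the unions of initial segments of at most $d$ chains. Its VC dimension is $d$, and its star number lies between $w$ and $2w$.

**Theorem 3** *Suppose $\ell\ge256/\varepsilon^3$. Every $\varepsilon$-accurate learner for $C_{d,w}$ asks, for some $Y$, an expected number of*

$$\Omega\Big(w\log\frac1\varepsilon\,\log\frac{2n}w+\frac d{\varepsilon^2}\Big)$$

*queries. For proper learners, $\ell\ge256/\varepsilon^2$ suffices.*

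**Proof:** We may assume that no object is queried twice. We prove the two terms separately.

*The first term.* For $Y=\emptyset$ we have $\mathrm{opt}=0$, so the learner outputs $\emptyset$ with probability 1. We show that this run is expensive.

Let $k\ge0$ be the largest integer with $14^{-k}\ge\varepsilon$. Then $16k\le16/\varepsilon\le\sqrt\ell$. Let $M$ be a power of 8 with $\sqrt\ell\le8M\le\ell$, so that $k\le M/2$. Let $B$ consist of positions $M+1,\dots,8M$ of one chain. There are $\Omega(w\log\ell)$ such blocks, and they are disjoint. Let $Q_B$ count the queries inside $B$ in the run on $\emptyset$.

Now let $Y$ be a uniformly random subset of $B$ with $6M$ objects. The first $8M$ objects of the chain form a concept of error $2M$, whereas $\mathrm{err}(\emptyset)=6M$. So for each such $Y$, the learner outputs $\emptyset$ with probability at most $\varepsilon/2$.

On the other hand, a fixed set of at most $k$ objects of $B$ avoids $Y$ with probability at least

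$$\prod_{i<k}\frac{M-i}{7M-i}\ge14^{-k}\ge\varepsilon.$$

Fix the learner's coins. If its queries on $\emptyset$ all avoid $Y$, the two runs coincide. Hence $\varepsilon\Pr[Q_B\le k]\le\varepsilon/2$. This gives $\mathbb E Q_B\ge(k+1)/2=\Omega(\log\frac1\varepsilon)$. Summing over the blocks proves the first term.

*The second term.* We use the biased coin argument of [3, 11, 17]. Assume $\varepsilon\le1/8$, since otherwise the first term dominates. Put $\beta=2\varepsilon$ and choose independent uniform signs $\sigma_1,\dots,\sigma_d$. For $i\le d$, put each of the first $\ell$ objects of chain $i$ into $Y$ independently with probability $\frac12+\beta\sigma_i$. All other objects are negative. Then $\mathbb E\,\mathrm{opt}\le d\ell(\frac12-2\varepsilon)$, so accuracy requires

$$\mathbb E\,\mathrm{err}(h)\le d\ell\big(\tfrac12-\tfrac32\varepsilon\big).\tag{7}$$

Let $Q_i$ be the expected number of queries in chain $i$, and suppose that $\sum_{i\le d}Q_i\le d/(256\beta^2)$.

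For $x$ among the first $\ell$ objects of chain $i$, let $z_x=1$ if $x\in h$ and $z_x=-1$ otherwise. Let $\eta_x=\mathbf 1_Y(x)-\frac12-\beta\sigma_i$. The error of $h$ on these objects equals

$$\frac\ell2-\beta\sigma_i\sum_xz_x-\sum_xz_x\eta_x.$$

The two biased coins have relative entropy at most $16\beta^2$. By the chain rule and Pinsker's inequality, the distributions of the run given $\sigma_i=1$ and given $\sigma_i=-1$ have total variation distance at most $4\beta\sqrt{Q_i}$. Thus the expectations of the middle terms sum to at most $\beta\ell\sum_i4\beta\sqrt{Q_i}\le\beta\ell d/4$.

The expectations of the last terms also sum to at most $\beta\ell d/4$, in either of the two cases.

- Objects that are not queried contribute zero in expectation. So the total is at most $\sum_iQ_i$, which is small enough when $\ell\ge256/\varepsilon^3$.
- For a proper learner, $\sum_xz_x\eta_x=2S_j-S_\ell$ for some $j$, where $S_0,\dots,S_\ell$ are the partial sums of the $\eta_x$ along the chain. Doob's inequality bounds the expectation by $2\sqrt\ell$. This is at most $\beta\ell/4$ when $\ell\ge256/\varepsilon^2$.

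Hence $\mathbb E\,\mathrm{err}(h)\ge d\ell(\frac12-\varepsilon)$, which contradicts (7). $\square$

**Note:** Theorem 1 cannot be made proper for all classes. Let $C$ consist of $k\ge2$ disjoint blocks of $b\ge2$ objects each, and let $\varepsilon=1/b$. Let $Y$ consist of two random objects of a random block. A wrong block has excess error 4, so a proper $\varepsilon$-accurate learner must name the right block with probability at least $3/4$. With at most $Q$ queries it does so with probability at most $2Q/(kb)+1/k$. Hence $Q\ge kb/8$, whereas Theorem 1 needs only $O(k\log^2b+b^2)$ queries.

## 3 The Learning System

We now show how to run the learners efficiently for monotone rules. We then state the consequences for the two settings discussed in the introduction.

### 3.1 System Design

**Theorem 4** *Let $C$ be the class of ideals of a given preorder of width $w$ on $X$. The proper learners of Theorems 1 and 2, with $d=w$ and $s=\min\{2w,n\}$, can be run in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

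**Proof:** Partition $X$ into $w$ chains by bipartite matching [5]. An ideal $g$ cuts each chain into two halves. Order each half by distance from the cut. A member of $\mathcal U_g$ meets each half in an initial segment, and hence each chain in an interval. We give explicit versions of the two weightings.

*Lemma 1(a).* List $U$ chain after chain. Split the list into blocks of length $\lceil\alpha|U|/(10w)\rceil$, the last possibly shorter. From each block choose one uniformly random object, and give it the length of the block as its weight. A member of $\mathcal U_g$ partly meets at most $2w$ blocks, and loses less than $\alpha|U|/(10w)$ in each. The size is $O(w/\alpha)$, and each object of $U$ has expected weight 1.

*Lemma 2.* Split the objects of $U$ in each half into consecutive blocks, starting at the cut. After $i$ objects, the next block has length $\lfloor i/5\rfloor+1$, the last possibly shorter. From each block choose one uniformly random object, and give it $6/5$ times the length of the block as its weight. An initial segment whose complete blocks hold $i$ objects has at most $6i/5$ objects and weight at least $6i/5$. This proves (1). A half with $l$ objects has $O(\log(2+l))$ blocks. By concavity the total size is $O(w\log(2n/w))$.

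*Optimization.* An additive function can be maximized over ideals by one minimum cut [14]. This handles the choice of $c$ in Shrink, the nearest concepts, and step 4 for each fixed $t$. Moreover,

$$\mathcal U_g=\{(a\setminus g)\cup(g\setminus b):a,b\in C\}.$$

So Cover consists of two independent problems of the same kind. $\square$

### 3.2 Applications

Suppose that objects are described by numerical attributes, and that the rule to be acquired must be monotone in each attribute. This is the problem of [17], where it models the matching of database records by a human judge.

**Corollary 1** *Let $1\le w\le n$ and $0<\varepsilon\le1/2$. Consider learners which output an ideal with expected error at most $(1+\varepsilon)\mathrm{opt}$. In the worst case over preorders of size $n$ and width $w$ and over all experts, the optimal expected number of queries is*

$$\Theta\Big(\min\Big\{n,\ w\log\frac1\varepsilon\,\log\frac{2n}w+\frac w{\varepsilon^2}\Big\}\Big).$$

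*The upper bound is attained in polynomial time.*

**Proof:** For the upper bound, use Theorem 4 or query all objects. For the lower bound, note that $C_{w,w}$ is the class of ideals of $w$ disjoint chains.

If $\ell\ge256/\varepsilon^2$, Theorem 3 applies. If $1024\le\ell<256/\varepsilon^2$, apply it with the larger tolerance $16/\sqrt\ell$, which gives $\Omega(w\ell)=\Omega(n)$. If $\ell<1024$, the learner must query the bottom object $x$ of every chain when $Y=\emptyset$, since $Y=\{x\}$ also has $\mathrm{opt}=0$. This takes $w=\Omega(n)$ queries. $\square$

In the second application, labelled examples are drawn independently from an unknown distribution. Unlabelled examples are free, and the learner pays for each label it inspects. The domain may be infinite, under the usual measurability conditions.

**Corollary 2** *Let $C$ have VC dimension $d\ge1$ and finite star number $s$. Let $\nu\le1$ be a known upper bound on the infimum $\nu^*$ of the error rates of its concepts, and let $\xi\in(0,1/2]$. With probability at least $1-\delta$, a classifier of error rate at most $\nu^*+\xi$, not necessarily in $C$, can be learned from*

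$$O\Big(\frac{\nu^2}{\xi^2}\Big(d+\log\frac1\delta\Big)+s\log^3\frac1{\xi\delta}\Big)$$

*labels.*

**Proof:** Draw $n$ examples and treat them as distinct objects. Run Theorem 2 with $\varepsilon=\xi/(4(\nu+\xi))$ and failure probability $\delta/2$.

The output is a fixed Boolean combination of two concepts $g,c$ and at most $Kq$ members of $\mathcal U_g$, with unused places filled by $\emptyset$. The same combination defines a classifier on the whole domain. The family $\mathcal H$ of these classifiers contains $C$. It has at most $(et/s)^{s(Kq+2)}$ traces on $t\ge s$ objects, so its VC dimension is $O(sKq\log(Kq))$.

The numbers $K$ and $q$ do not depend on $n$. By the uniform convergence bound of [12], there is therefore an $n\ge s$ with $\log(2n/s)=O(\log\frac1{\xi\delta})$ and the following property. With probability at least $1-\delta/2$, the empirical and true error rates differ by at most $\xi/4$ throughout $\mathcal H$.

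The true error rate of the output is then at most $(1+\varepsilon)(\nu^*+\xi/4)+\xi/4\le\nu^*+\xi$. The number of labels follows from Theorem 2. $\square$

## 4 Conclusion

For a fixed tolerance, an expert who errs arbitrarily can be questioned with $O(s\log(2n/s))$ queries. On classes covered by $w$ dominance chains, this is the order $w\log(2n/w)$ which binary search needs with a faultless expert. A smaller tolerance multiplies this cost by $\log(1/\varepsilon)$ and adds $d/\varepsilon^2$. For expected excess error, both effects are unavoidable in the worst case.

We have not determined the cost for each individual class, nor the best form of the first term in Theorem 2. It also remains open which further classes admit a polynomial-time version of the learner.
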